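# The Matching Polyhedron by Raising Weights

Claude

*Autonomous unpublished manuscript*

A short direct proof is given of Edmonds' theorem that the nonnegativity, node, and odd-set inequalities describe the convex hull of the matchings in a finite graph. Weights are raised as far as the optimum permits. One exchange along a path shows that the raised weights have a nested form, for which a greedy matching suffices. The same construction gives an optimum dual solution with nested odd sets, integral when the weights are integral.

## Section 1

A *matching* is a set of pairwise disjoint edges of a graph, and a node lying on none of them is *exposed*. Edmonds [4] described the convex hull of the matchings by linear inequalities, and derived this description, theorem (P) below, from his weighted matching algorithm. Here it is proved for every finite loopless graph. The only outside fact used is that a point outside a convex polytope can be separated from it by a hyperplane. The algorithm, and the theorem (M) of [4] which describes its output, are neither used nor reproved.

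Several proofs avoid the algorithm, among them that of Balinski [1]. The simplest known to me are the following three.

- Lovász [7] uses the description of a full-dimensional polytope by its facets, and the uniqueness of their inequalities. He supposes that a facet is missing from the list, and reaches a contradiction from an optimum matching with two exposed nodes at least possible distance.
- Schrijver [9] takes a smallest counterexample for perfect matchings and counts the constraints tight at an extreme point. He contracts each side of a tight cut and glues two convex combinations. A further construction passes from perfect matchings to all matchings.
- The inductive proof of the Cunningham–Marsh theorem [2] in [10, ch. 25] lowers integer weights, in two cases, and again needs the least-distance argument.

The present proof keeps one device from the first and third of these, the exchange of two matchings along a path. It needs no facets, counting of constraints, contraction, induction on the graph or the weights, or least-distance argument. In their place it has one pass of raising weights and one greedy pass, after which the theorem is a single chain of inequalities. It also gives more than (P): the nested integral dual solution of [2] can be read off, with no uncrossing.

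The ingredients have a history. Adding edges as long as no perfect matching appears, and then finding disjoint complete graphs, is the method of Tutte [12] and Lovász [6] for Tutte's theorem; see also Sebő [11]. Our argument is a weighted form of that method. Its closest weighted precedent is due to Petrache and Züst [8], who lower a metric on an even number of points to a tree-like pseudometric without changing the length of a shortest perfect matching. Cygan, Gabow, and Sankowski [3], starting from the linear programming description, recover dual odd sets as components of threshold graphs. Comparing with a greedy solution level by level is familiar from matroids [5].

What I believe to be new is the resulting proof of (P), and in particular the raising of nodes together with edges. This step treats arbitrary weights and nonperfect matchings at once, and reduces the matter to an inequality on three nodes.

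The proof occupies sections 2 to 4. Section 5 gives the dual solution.

## Section 2

Let $G$ be a finite loopless graph with node set $V$ and edge set $E$. Write $\delta(v)$ for the set of edges at node $v$, and $E(S)$ for the set of edges with both ends in $S$. For a function $f$ and a finite set $A$, write $f(A)$ for the sum of $f$ over $A$. Let $C$ be the polyhedron of real vectors $x$, indexed by $E$, which satisfy

(1) $x(e)\ge 0$ for every edge $e$;

(2) $x(\delta(v))\le 1$ for every node $v$;

(3) $x(E(S))\le r$ for every set $S$ of $2r+1$ nodes, $r\ge1$.

Let $P$ be the set of incidence vectors of the matchings in $G$.

**THEOREM (P):** *The polyhedron $C$ is the convex hull of $P$, and its extreme points are exactly the members of $P$.*

Give the edges any real weights $c$, and let $\nu$ be the largest weight-sum of a matching. We shall prove that

(4) $c\cdot x\le \nu$ for every $x\in C$.

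This suffices. Clearly $P\subseteq C$. A point of $C$ outside the convex hull of $P$ could be separated from it by some $c$, contrary to (4). So $C$ is that convex hull, and its extreme points belong to $P$. Conversely, each member of $P$ is extreme in the unit cube, and hence in $C$.

In proving (4) we may take $G$ to be a complete graph. Join each unjoined pair by an edge with $c=x=0$. Merge any parallel edges, keeping their largest $c$ and the sum of their $x$. This preserves (1), (2), (3), and $\nu$, and does not decrease $c\cdot x$.

Finally, every $x\in C$ satisfies

(5) $x(E(S))\le\lfloor |S|/2\rfloor$ for every $S\subseteq V$.

For odd $|S|>1$ this is (3), and for $|S|=1$ it is trivial. For even $|S|$, add (2) over the nodes of $S$ and use (1).

## Section 3

We deduce (4) from the following statement, which is proved in section 4.

**THEOREM (R):** *Let $G$ be a complete graph with real edge weights $c$. There are numbers $y(v)\ge0$ on the nodes and $h(e)\ge0$ on the edges, integers if the weights are integers, with the following properties.*

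(a) *$c(uv)\le y(u)+y(v)+h(uv)$ for every edge $uv$.*

(b) *$y(V)+h(M)\le\nu$ for every matching $M$. When equality holds, call $M$* tight.

(c) *Every edge belongs to some tight matching, and every node is exposed in some tight matching.*

(d) *$h(uv)\ge\min\{h(tu),h(tv)\}$ for any three distinct nodes $t,u,v$.*

PROOF OF (4): List the edges in order of nonincreasing $h$. Form a matching $M$ by going down the list and taking each edge which is disjoint from those already taken.

For $\theta\ge0$, let $E_\theta$ be the set of edges with $h>\theta$. By (d), the components of the graph $(V,E_\theta)$ are complete graphs. Call their node sets the *classes* at level $\theta$.

Since $E_\theta$ is an initial part of the list, $M\cap E_\theta$ leaves at most one node of each class exposed. It therefore has $\lfloor|S|/2\rfloor$ edges in each class $S$. By (5),

$$x(E_\theta)\le |M\cap E_\theta|.$$

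Each edge $e$ lies in $E_\theta$ exactly for $0\le\theta<h(e)$, so integrating over $\theta\ge0$ gives $h\cdot x\le h(M)$. Hence, by (a), (1), (2), and (b),

$$c\cdot x\;\le\;\sum_{v}y(v)\,x(\delta(v))+h\cdot x\;\le\;y(V)+h(M)\;\le\;\nu. \qquad\blacksquare$$

## Section 4

PROOF OF THEOREM (R): A *tiling* consists of the edges of a matching together with the nodes it leaves exposed. Start with weights $w=c$ on the edges and $w=0$ on the nodes. The heaviest tilings then have weight-sum $\nu$.

Go once through all nodes and edges, in any order. Raise the weight of each by the amount, possibly zero, which brings the heaviest tiling containing it up to $\nu$. No tiling ever exceeds $\nu$, and no weight ever falls. So at the end every node and every edge is a member of a tiling of weight-sum $\nu$. Integer weights stay integers.

With these final weights, put

$$y(v)=w(v),\qquad h(uv)=w(uv)-w(u)-w(v).$$

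Then $y\ge0$, and (a) holds. The tiling of a matching $M$ has weight-sum $y(V)+h(M)$, which gives (b) and (c). Also $h(e)\ge0$, since otherwise deleting $e$ from a tight matching containing it would violate (b).

For (d), take a tight matching containing $uv$, and delete $uv$ to get a matching $L$. Take a tight matching $N$ in which $t$ is exposed. In the graph $(V,L\cup N)$ every node meets at most two edges, and each of $t,u,v$ meets at most one. The component of $t$ is thus a path $K$ starting at $t$, possibly of length zero, and it can contain $u$ or $v$ only as its other end. By symmetry, suppose $u$ is not on $K$.

Exchange $L$ and $N$ on $K$. That is, let $L'$ agree with $N$ on $K$ and with $L$ elsewhere, and let $N'$ agree with $L$ on $K$ and with $N$ elsewhere. Both are matchings, because $K$ is a component. Both $t$ and $u$ are exposed in $L'$, so $L'\cup\{tu\}$ is a matching too. Applying (b) to it and to $N'$,

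$$h(tu)+h(L')+h(N')\;\le\;2\bigl(\nu-y(V)\bigr)\;=\;h(uv)+h(L)+h(N).$$

The exchange gives $h(L')+h(N')=h(L)+h(N)$. Hence $h(tu)\le h(uv)$, which proves (d). $\blacksquare$

This completes the proof of theorem (P).

## Section 5

The classes of section 3 already form an optimum dual solution. For real weights the following theorem is due to Edmonds [4]. Its integrality assertion is due to Cunningham and Marsh [2].

**THEOREM (D):** *For a finite loopless graph with real edge weights $c$, there are numbers $y(v)\ge0$ on the nodes, and $z(S)\ge0$ on the odd sets of at least three nodes, such that*

(6) *$y(u)+y(v)+\sum_{S\supseteq\{u,v\}}z(S)\ge c(e)$ for every edge $e$ with ends $u,v$;*

(7) *$y(V)+\sum_S\lfloor|S|/2\rfloor\, z(S)=\nu$.*

*They can be chosen so that any two sets with $z>0$ are disjoint or nested, and so that all the numbers are integers if the weights are integers.*

PROOF: Make the graph complete as in section 2, and take $y$ and $h$ from theorem (R). For every set $S$ of at least two nodes, let $z(S)$ be the length of the set of levels $\theta\ge0$ at which $S$ is a class. Nodes $u$ and $v$ share a class exactly when $\theta<h(uv)$. So the sum in (6) equals $h(uv)$, and (6) follows from (a).

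Classes only split as $\theta$ grows, so any two are disjoint or nested. If $h$ is integral they change only at integer levels, so $z$ is integral.

Let $M$ be the greedy matching of section 3, and let $N$ be any tight matching. Then

$$\nu-y(V)=h(N)=\sum_S |N\cap E(S)|\,z(S)\le\sum_S\lfloor|S|/2\rfloor\, z(S)=h(M)\le\nu-y(V).$$

Equality holds throughout, which gives (7). It also shows that every tight matching has $\lfloor|S|/2\rfloor$ edges inside each $S$ with $z(S)>0$. By (c), some tight matching leaves a node of $S$ exposed. So every such $S$ is odd. $\blacksquare$
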